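# Posting Villagers Before the Rangers Are Known: Tight Regret Bounds for Community-Participated Patrol

Claude

*Autonomous unpublished manuscript*

## Abstract

In community-participated patrol, rangers spread their effort freely, while each villager guards one area for a whole season. Known algorithms choose these areas as a function of the ranger budget. We ask how much extra ranger effort is needed when $k$ identical villagers must be posted before that budget is known. In zero-sum games, the worst-case answer is exactly the coverage of $k(k/(k+1))^k\approx k/e$ villagers. More generally, suppose each villager agrees in advance to $b$ areas, and at most $m<k$ villagers may later be sent elsewhere. The answer is then $k-m$ divided by the expected number of rolls of a $(k-m)$-sided die needed for the total to exceed $bk$. A simple threshold algorithm attains this value. In general-sum games the coverage of one more villager suffices, provided villagers may be left idle. We also give bounds for few targets, for an unknown number of villagers, and for unknown or villager-specific effectiveness.

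## 1 Introduction

Conservation agencies increasingly send local residents on patrol alongside professional rangers. Wu et al. (2025) model this practice as a security game called *Resources Allocation of Community Participated Patrol* (RACPP). Ranger effort is divisible, but each villager is tied to a single target for the season.

Despite this restriction, an optimal solution makes the villagers' locations depend on the rangers. The Hybrid Waterfilling algorithm of Wu et al. shows this directly: as ranger effort is added, it repeatedly *swaps* villagers from one target to another. An agency whose ranger force changes during the season cannot follow these swaps. This raises a basic question: **what is the price of never swapping, and how much is each permitted swap worth?**

To answer it, we define the *regret* of a plan. This is the extra ranger coverage that the plan needs to hold the poacher to the optimal utility at every ranger budget, measured in units of one villager's coverage. The regret of $k$ identical villagers is at most $k$, and the greedy posting for a villagers-only patrol can come arbitrarily close to $k$. Our Rotating Thresholds algorithm reduces it to $k(k/(k+1))^k$, and we prove that no smaller guarantee is possible for any $k$. The same algorithm has the exactly optimal guarantee for every number of swaps and every number of areas agreed in advance. We then refine the no-swap bound in terms of the number $n$ of targets. When $k\ge n$, its worst-case value is $n/4+O(\sqrt n)$.

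We next consider three practical extensions without swaps. If the number of villagers is also unknown, one priority list has regret $k/e+O(\log k)$ for every $k$, and the logarithm is necessary. If their effectiveness is known only up to a fixed factor $\kappa$, the constant $1/e$ becomes the root of $\ln(1/\rho)+(1-\rho)\ln\kappa=1$. If villagers have different, known effectiveness, RACPP is NP-hard, yet the constant $1/e$ is attainable in polynomial time up to an additive $O(k^{2/3})$.

## 2 Related Work

RACPP builds on Stackelberg security games and waterfilling (Kiekintveld et al. 2009; Tambe 2011). Wu et al. (2025), the closest work, solve it when all resources are known. Minimax regret has been used in security games with uncertain payoffs (Nguyen et al. 2014), and limited repair of a plan is the theme of recoverable robustness (Liebchen et al. 2009). In contrast, our payoffs are known. The uncertainty concerns the defender's own resources, and we seek the exact worst-case loss.

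Assigning villagers one at a time resembles the divisor methods of apportionment (Balinski and Young 1982). The constant thresholds $0$, $1/2$ and $1$ below correspond to the methods of Adams, Webster and Jefferson. Cembrano et al. (2024) randomize a common threshold to reduce deviation from quota. Our threshold algorithms are deterministic and vary the threshold from one villager to the next.

Some of our constants are familiar from selling problems. The value $1/e$ and the density $1/\theta$ on $[1/e,1]$ come from minimax-regret pricing (Bergemann and Schlag 2008). Geometric thresholds are used in $k$-search (Lorenz, Panagiotou, and Steger 2009), and $(1-1/T)^T$ is the regret of $T$-period one-way trading (Wang et al. 2016). Our hard instances embed such problems in the patrol game. The upper bounds must handle many targets whose demands overtake one another.

We also use the sequence of van der Corput (1935), the Riesz product argument of Halász (1981), and the arc-flow formulation of Valério de Carvalho (1999). The arguments we need are given in full.

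## 3 Problem Formulation

There are $n$ targets and $k$ villagers, each providing coverage $\sigma\in(0,1]$. The rangers provide total coverage $r$, which can be divided arbitrarily. In the notation of Wu et al., $k=r^{\mathrm v}$, $\sigma=e^{\mathrm v}$ and $r=e^{\mathrm p}r^{\mathrm p}$. We reserve $e$ for Euler's number and write $z^+=\max(z,0)$.

A *posting* is a vector $\mathbf v\in\mathbb N^n$ with $\sum_i v_i\le k$. The coverage $c_i$ of target $i$ is $\sigma v_i$ plus its ranger coverage, capped at $1$. The attacker has reward $R_i\ge0$ and penalty $P_i\le0$, with $\Delta_i=R_i-P_i>0$. The attacker chooses a target maximizing $R_i-\Delta_ic_i$ and breaks ties in the defender's favor. The defender's utility depends on the attacked target and its coverage.

To hold the attacker to utility $u$, which we call the *level*, target $i$ needs the coverage of
$$x_i(u)=\frac{(R_i-u)^+}{\sigma\Delta_i}$$
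villagers. We define this *demand* for all real $u$, and call $u$ *attainable* if $u\ge\max_iP_i$. The useful coverage of a posting and its maximum are
$$F(\mathbf v,u)=\sum_i\min(x_i(u),v_i),\qquad \mathrm{OPT}_k(u)=\max_{\mathbf v}F(\mathbf v,u).$$

**Definition 3.1.** A **$(b,m)$-plan** gives each villager a menu of at most $b$ targets. A posting is **admissible** if it can be realized with all but at most $m$ villagers idle or on their own menus. The **regret** of the plan is
$$\sup_{u\text{ attainable}}\Big(\mathrm{OPT}_k(u)-\max_{\mathbf v\text{ admissible}}F(\mathbf v,u)\Big).$$

Since idling never increases $F$, a $(1,0)$-plan is a *fixed posting*. A $(1,m)$-plan is a posting with $m$ permitted swaps. The next lemma translates regret into defender utility.

**Lemma 3.2.** *In a zero-sum game, a plan has regret at most $g$ if and only if, for every $r\ge0$, some admissible posting with ranger coverage $r+g\sigma$ achieves at least the optimal RACPP utility for $r$. With general defender payoffs, regret at most $g$ implies the same conclusion with ranger coverage $r+(g+1)\sigma$.*

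The proof is deferred to Appendix A.

## 4 Algorithms for Advance Posting

In this section, we first give a certificate for low regret. We then present the optimal algorithm and refine its guarantee for games with few targets.

### 4.1 Slots and Thresholds

Divide the demand of target $i$ into *slots* $(i,1),(i,2),\dots$ with values
$$f_{i,l}(u)=\min\big(1,(x_i(u)-l+1)^+\big).$$
These values are nonincreasing in both $u$ and $l$. A posting *occupies* the slots with $l\le v_i$, and the others are *free*. Thus $F$ is the total value of the occupied slots, and $\mathrm{OPT}_k$ is the sum of the $k$ largest values. For $\theta\in(0,1]$,
$$f_{i,l}(u)\ge\theta\iff u\le R_i-\sigma\Delta_i(l-1+\theta).\tag{1}$$

A *pick with threshold $\theta$* adds one villager to a target maximizing
$$R_i-\sigma\Delta_i(v_i+\theta).\tag{2}$$
By (1), it takes the free slot that first reaches value $\theta$ as the level falls. Setting $\theta=0$ gives the villagers-only greedy rule of Wu et al.

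**Lemma 4.1.** *Let $y$ be the largest value of a free slot of $\mathbf v$ at level $u$. Then*
$$\mathrm{OPT}_k(u)-F(\mathbf v,u)\le ky-\sum_{(i,l)\text{ occupied}}\min(f_{i,l}(u),y).$$

The proof is deferred to Appendix B.1.

### 4.2 An Optimal Algorithm: Rotating Thresholds

Let $q=k-m\ge1$ and $K=bk$. Define $a_j=0$ for $j\le0$, and
$$a_j=1+\frac1q\sum_{h=j-q}^{j-1}a_h\qquad(j\ge1).\tag{3}$$
Conditioning on the first roll shows that $a_j$ is the expected number of rolls of a fair $q$-sided die needed to reach a total of at least $j$. In particular, $a_j$ is nondecreasing.

> **Algorithm 1: Rotating Thresholds**
>
> **Input:** Attacker payoffs, $\sigma$, $k$, $b$, $m$
>
> **Output:** A $(b,m)$-plan
>
> 1. Let $\mathbf v\gets\mathbf 0$ and $\theta_j\gets a_j/a_{K+1}$.
> 2. **For** $j=1,\dots,K$:
>    - If $j>q$, remove pick $j-q$ from $\mathbf v$.
>    - Make pick $j$ with threshold $\theta_j$.
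>    - Add its target to the menu of villager $j\bmod k$.

Intuitively, the algorithm maintains a window of $q$ picks. As the level falls, it replaces the oldest pick with one that meets a stricter threshold. The remaining $m$ villagers take the best slots left over. Recurrence (3) makes the worst loss equal for all windows.

**Theorem 4.2.** *For all $b\ge1$ and $0\le m<k$, Algorithm 1 uses $O(nbk)$ arithmetic operations and returns a plan with regret at most*
$$\frac{k-m}{a_{bk+1}}.$$
*For every $\sigma$ and every $\varepsilon>0$, there is an instance in which every $(b,m)$-plan has regret at least this value minus $\varepsilon$.*

The proof is deferred to Appendix B.3, which also shows that the greedy rule can have regret arbitrarily close to $k$.

For a fixed posting, $a_j=(1+1/k)^{j-1}$ for $1\le j\le k+1$, so the optimal guarantee is $k(k/(k+1))^k$. To evaluate other cases for large $k$, write a roll as $\lceil qX\rceil$ with $X$ uniform on $[0,1]$. If $q\to\infty$ and $K/q\to z$, dominated convergence shows that $a_{K+1}$ tends to the expected number of uniform summands needed to exceed $z$. The classical values of this expectation give the following limits.

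| Areas per villager | Swaps | Limit of regret$/k$ |
|---|---|---|
| 1 | 0 | $1/e\approx0.368$ |
| 2 | 0 | $1/(e^2-e)\approx0.214$ |
| 3 | 0 | $1/(e^3-2e^2+e/2)\approx0.150$ |
| 1 | $k/2$ | $1/(2e^2-2e)\approx0.107$ |

### 4.3 Games with Few Targets

The hard instances for Theorem 4.2 have many more targets than villagers. With fewer targets, a smaller constant is possible.

**Theorem 4.3.** *Let $c=\min(k,n)$, $\lambda=1+n/c$ and $B=c(1-1/\lambda)^\lambda$. Every instance has a fixed posting with regret at most $B+O(\sqrt c)$. Conversely, suppose that $\sigma\le1/k$, and that $k$ divides $n$ or $k\ge n$. Then there is an $n$-target instance in which every fixed posting has regret at least $B-2$.*

The proof is deferred to Appendix B.4. Note that $B=n/4$ when $k\ge n$, while $B/k\to1/e$ as $n/k\to\infty$.

## 5 Extensions for Practical Constraints

The ranger budget is rarely the only complication. In this section it remains unknown, and we relax other assumptions one at a time. Proofs of the theorems are deferred to Appendix C.

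**Unknown Number of Villagers.** If villagers are recruited gradually, the agency needs one *priority list* of targets, with repetitions allowed. When $k$ villagers are available, they take the first $k$ entries.

**Theorem 5.1.** *Every instance has a priority list whose first $k$ entries have regret at most $k/e+2\log_2k+2$, simultaneously for all $k\ge1$. Conversely, there is an absolute constant $c_0>0$ such that, for all sufficiently large $K$, some instance forces every list to have regret at least $k/e+c_0\log K$ for some $k\le K$.*

Since $k(k/(k+1))^k=k/e+O(1)$, not knowing $k$ has an unbounded but only logarithmic cost.

**Unknown Effectiveness.** In the case study of Wu et al., neither effectiveness parameter is known. Ranger effectiveness enters only through $r$, so our results already allow it to be unknown. Villager effectiveness changes the answer. Suppose that only $\sigma\in[\sigma_0,\kappa\sigma_0]\subseteq(0,1]$ is known when the villagers are posted.

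**Theorem 5.2.** *Let $\rho\in(0,1)$ be the unique solution of $\ln(1/\rho)+(1-\rho)\ln\kappa=1$. Every instance has a fixed posting with regret at most $\rho k+O(\kappa k^{2/3})$ for all $\sigma\in[\sigma_0,\kappa\sigma_0]$. There is an instance in which every fixed posting has regret at least $\rho k-1$ for some such $\sigma$.*

For example, $\rho\approx0.515$ when $\kappa=2$. Measuring $\sigma$ before the season can therefore reduce the worst-case regret by a constant fraction of $k$.

**Target-Specific Effectiveness.** Suppose a villager provides coverage $\sigma_i$ on target $i$, and let $\sigma=\max_i\sigma_i$. The slots of target $i$ now have size $\sigma_i/\sigma\le1$. A pick with threshold $\theta$ maximizes $R_i-\Delta_i(\sigma_iv_i+\sigma\theta)$ among targets with $\sigma_i\ge\sigma\theta$. This is still the first free slot to reach value $\theta$, so the upper bounds of Theorems 4.2 and 5.1 hold with the same proofs.

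**Villager-Specific Effectiveness.** Suppose villager $j$ has known effectiveness $\sigma s_j$, where $0<s_j\le1$. In the definition of $F$, we replace $v_i$ by the sum of $s_j$ over the villagers on target $i$. Wu et al. show that this version is NP-hard even when $r$ is known. The hardness does not increase the leading constant.

**Theorem 5.3.** *Given rational input, one can compute in polynomial time a fixed posting with regret at most $\frac1e\sum_js_j+O(k^{2/3})$.*

By Theorem 4.2, the constant $1/e$ is optimal already when every $s_j=1$.

## 6 Case Study on Anti-poaching

Our hard instances use widely spread payoffs. When the targets are similar, a constant threshold already performs well.

**Proposition 6.1.** *Let $W=\max_i\Delta_i/\min_i\Delta_i$. Making $k$ picks with threshold $1/2$ gives a fixed posting with regret at most $(1-1/W)k/2$.*

The proof is deferred to Appendix D. In the tiger habitat studied by Wu et al., the published rewards lie in $[4.18,6.93]$ and every penalty is $-10$. Hence $W=16.93/14.18$. For any known common villager effectiveness, one posting therefore has regret below $0.082k$, whatever the number and effectiveness of the rangers. This guarantee follows from the published parameters alone; we ran no experiments.

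## References

- Balinski, M. L., and Young, H. P. 1982. *Fair Representation.* Yale University Press.
- Bergemann, D., and Schlag, K. 2008. Pricing without priors. *Journal of the European Economic Association* 6.
- Cembrano, J., Correa, J., Schmidt-Kraepelin, U., Tsigonias-Dimitriadis, A., and Verdugo, V. 2024. New combinatorial insights for monotone apportionment. arXiv:2410.23869.
- Halász, G. 1981. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2.
- Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., and Tambe, M. 2009. Computing optimal randomized resource allocations for massive security games. *AAMAS.*
- Liebchen, C., Lübbecke, M., Möhring, R., and Stiller, S. 2009. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization.*
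- Lorenz, J., Panagiotou, K., and Steger, A. 2009. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* 55.
- Nguyen, T. H., Yadav, A., An, B., Tambe, M., and Boutilier, C. 2014. Regret-based optimization and preference elicitation for Stackelberg security games with uncertainty. *AAAI.*
- Tambe, M. 2011. *Security and Game Theory.* Cambridge University Press.
- Valério de Carvalho, J. M. 1999. Exact solution of bin-packing problems using column generation and branch-and-bound. *Annals of Operations Research* 86.
- van der Corput, J. G. 1935. Verteilungsfunktionen. *Proc. Akad. Wet. Amsterdam* 38.
- Wang, W., Wang, L., Lan, Y., and Zhang, J. X. 2016. Competitive difference analysis of the one-way trading problem with limited information. *European Journal of Operational Research* 252.
- Wu, Y., Xu, Y. E., Zhang, X., Liu, D., Zhu, S., and Fang, F. 2025. Improving community-participated patrol for anti-poaching. *AAAI.* arXiv:2412.10799.

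## A Missing Proofs in Section 3

**Proof of Lemma 3.2.** The least ranger coverage with which $\mathbf v$ holds the attacker to an attainable level $u$ is $\sigma(\sum_ix_i(u)-F(\mathbf v,u))$.

Consider a zero-sum game. If the regret is at most $g$, apply this formula at the attacker's utility under the optimal strategy for $r$. For the converse, given an attainable $u$, take $r=\sigma(\sum_ix_i(u)-\mathrm{OPT}_k(u))$. The optimal strategy holds the attacker to $u$, so an admissible posting does so with $r+g\sigma$. This posting satisfies $F(\mathbf v,u)\ge\mathrm{OPT}_k(u)-g$.

For general payoffs, let the optimal strategy induce an attack on $i^*$ with attacker utility $u$. Then $u$ is attainable, $i^*$ has coverage $\sigma x_{i^*}(u)$, and $r\ge\sigma(\sum_ix_i(u)-\mathrm{OPT}_k(u))$. Choose an admissible $\mathbf v$ with $F(\mathbf v,u)\ge\mathrm{OPT}_k(u)-g$. Idle villagers on $i^*$ until $v_{i^*}\le\lfloor x_{i^*}(u)\rfloor$, which lowers $F$ by less than $1$. Fill every remaining demand exactly with rangers, using at most $r+(g+1)\sigma$. Target $i^*$ has its original coverage and is a best response. Tie-breaking in the defender's favor completes the proof. ∎

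## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

Any $k$ slots have total value at most $ky+\sum(f_{i,l}-y)^+$, where the sum ranges over all slots. Only occupied slots contribute to it. Subtract $F$ and use $f-(f-y)^+=\min(f,y)$. ∎

### B.2 Hard Instances and Rounding

A *staircase* with heights $h_1,\dots,h_L\in(0,1/\sigma]$ and parameter $\eta\in(0,1)$ consists of $L$ groups of targets. A target in group $l$ has $R=\eta^l$ and $\Delta=\eta^l/(\sigma h_l)$. Then $P=R-\Delta\le0$, so the instance is valid and all positive levels are attainable. The demand of this target is $h_l(1-u/\eta^l)^+$. At level $\eta^{l+1}$, groups after $l$ have zero demand, and every other target has demand between $1-\eta$ times its height and its height.

The *fine staircase* with top height $\kappa$ has $h_l=\kappa l/L$ and $\eta=1/L$, where $L\ge2$. Taking $l=\lfloor yL/\kappa\rfloor$ gives the following property.

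**(S)** For each $y\in[0,\kappa]$, there is an attainable level at which targets of height above $y$ have zero demand, all others have demand at most their height, and every target of some group has demand at least $y-2\kappa/L$.

We also use two standard tools. The first is the Shapley–Folkman argument.

**Lemma B.1.** *Suppose each of $N$ objects has a distribution over finitely many options. Consider $Q$ statistics, each a sum over the objects of a function of the object and its option. There are distributions that preserve the $Q$ expectations and leave at most $Q$ objects random. For rational data they can be found in polynomial time.*

*Proof.* The probabilities satisfy $N+Q$ linear equations. A basic nonnegative solution has at most $N+Q$ positive entries, and each object needs at least one. ∎

**Lemma B.2.** *Let $H:\mathbb R\to[0,C]$ be continuous, nonincreasing, and zero for large $u$. For every integer $Q\ge1$ there are at most $Q$ test levels with the following property. If $G\ge0$ is nonincreasing, $g\ge0$, and $H-G\le g$ at the test levels, then $H-G\le g+C/Q$ everywhere.*

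*Proof.* For $h=1,\dots,Q$, let $u_h$ be the largest level with $H\ge hC/Q$, if one exists. Given $u$, put $h=\lfloor QH(u)/C\rfloor$. The case $h=0$ is immediate. Otherwise $u\le u_h$, so $G(u)\ge G(u_h)$, while $H(u)\le H(u_h)+C/Q$. ∎

### B.3 Proof of Theorem 4.2

**Upper bound.** Each pick takes $O(n)$ operations, and a running sum computes the $a_j$. Note that $\theta_{K+1}=1$ and $\theta_h=0$ for $h\le0$.

Let $u_j$ be the maximum of (2) at pick $j$. Fix a level $u$, and let $J\in\{0,\dots,K\}$ be largest such that $u\le u_h$ for all $1\le h\le J$. Let $\mathbf v^J$ be the posting after iteration $J$. It consists of the picks $h\ge1$ with $J-q<h\le J$. Since $q\le k$, they lie on the menus of distinct villagers. We make two observations.

*(i) These picks can be matched to distinct occupied slots so that pick $h$ has value at least $\theta_h$.* On each target, match its picks, oldest first, to slots $1,2,\dots$. When pick $h$ was made, it took some slot $l$, whose value at $u\le u_h$ is at least $\theta_h$ by (1). Older picks can only have been removed since then. Hence its matched slot has index at most $l$, and value at least $\theta_h$.

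*(ii) Every free slot of $\mathbf v^J$ has value at most $\theta_{J+1}$.* This is trivial if $J=K$. Otherwise $u>u_{J+1}$. By (1), every slot available to pick $J+1$ has value below $\theta_{J+1}$, and these include all free slots of $\mathbf v^J$.

At least $m$ villagers are unused. Send $m$ of them, one at a time, to a most valuable free slot. The resulting posting is admissible. Let $y\le\theta_{J+1}$ be its largest free value. The $m$ added slots have value at least $y$, so Lemma 4.1 bounds the loss by
$$qy-\sum_{h=J-q+1}^J\min(\theta_h,y)=\sum_{h=J-q+1}^J(y-\theta_h)^+\le q\theta_{J+1}-\sum_{h=J-q+1}^J\theta_h=\frac q{a_{K+1}}.$$
The last equality is (3).

**Lower bound.** Take the fine staircase with top height $1$ and $k$ targets per group. Given a plan, list the heights of all its menu entries as $z_1\le\dots\le z_K$, padding with zeros if necessary. Let $S(y)$ be the sum of the $q$ largest numbers among $z_j\mathbf 1[z_j\le y]$.

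At the level given by (S), $\mathrm{OPT}_k\ge k(y-2/L)$. For an admissible posting, choose $m$ villagers that include all those posted off their menus. They contribute at most $my$ to $F$, and the others contribute at most $S(y)$. Hence the regret is at least $G-2k/L$, where
$$G=\sup_{0\le y\le1}\big(qy-S(y)\big)\ge0.$$

Put $z_{K+1}=1$ and $z_h=0$ for $h\le0$. For $1\le j\le K+1$, we have
$$qz_j\le G+\sum_{h=j-q}^{j-1}z_h.$$
This is trivial if $z_j=0$, and otherwise follows by letting $y$ increase to $z_j$ from below. Induction with (3) gives $z_j\le Ga_j/q$. At $j=K+1$, this says $G\ge q/a_{K+1}$. Take $L\ge2k/\varepsilon$. ∎

On the same instance, the greedy rule places one villager on each target of group $1$. Indeed, these targets have the highest reward, and one villager makes their attacker utility negative. By (S) with $y=1$, its regret is at least $k(1-3/L)$.

### B.4 Proof of Theorem 4.3

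It suffices to choose a set $S$ of at most $k$ slots. Occupying the same number of initial slots on each target is at least as good at every level.

**Step 1: Reducing the number of slots.** Say that slot $(i,l)$ *opens* at level $R_i-\sigma\Delta_i(l-1)$ and *fills* at level $R_i-\sigma\Delta_il$. Let $u^-$ and $u^+$ be the $k$-th largest filling and opening levels, counted with multiplicity. Then $u^-<u^+$.

For $u\le u^-$, we have $\mathrm{OPT}_k=k$, so the loss of $S$ is at most its loss at $u^-$. For $u\ge u^+$, fewer than $k$ slots are positive. The loss is then the total value outside $S$, which is at most its value at $u^+$. We may therefore restrict attention to $[u^-,u^+]$.

A slot that is positive somewhere in this interval is either first on its target or follows a slot that fills above $u^-$. There are at most $n+k$ such slots. The $k$ slots that open highest form an initial segment on each target. All but at most $n$ of them have a successor in that segment, and so have value $1$ throughout the interval.

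Put $k-c$ of these full slots into $S$. After padding with zero functions, it remains to choose $c$ out of $n+c=\lambda c$ nonincreasing functions $f_j$ with values in $[0,1]$. Let $H(u)$ be the sum of their $c$ largest values.

**Step 2: A bound for random levels.** We claim that for every finitely supported distribution of $u$, some $c$ functions have expected sum at least $\mathbb EH-B$.

Write $u$ as a nondecreasing function of a uniform $\tau\in(0,1]$. Each $f_j$ becomes a nonincreasing step function of $\tau$. Order the means as $\mu_1\ge\mu_2\ge\cdots$, and put $\mu=\mu_c$. If $\mu=0$, the first $c$ functions lose nothing. Otherwise, let
$$\beta=\mu^{\lambda/(\lambda-1)}\le\mu,\qquad\psi(f)=\int_0^1\big(f(\tau)-\beta/\tau\big)^+\,d\tau.$$
Every rectangle $(\mu/t)\mathbf 1_{(0,t]}$ with $0<t\le1$ has the same value of $\psi$, namely
$$\gamma=\int_{t\beta/\mu}^t\Big(\frac\mu t-\frac\beta\tau\Big)d\tau=\mu-\beta-\beta\ln\frac\mu\beta.$$
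A nonnegative nonincreasing step function of mean at most $\mu$ is a convex combination of such rectangles and zero. Since $\psi$ is convex, its value is at most $\gamma$. If $\mu_j>\mu$, scaling $f_j$ down to mean $\mu$ lowers $\psi$ by at most $\mu_j-\mu$. Thus $\psi(f_j)\le\gamma+(\mu_j-\mu)^+$ for all $j$.

Put $p(\tau)=\min(1,\beta/\tau)$. We have $H\le cp+\sum_j(f_j-p)^+$, and $(f_j-p)^+=(f_j-\beta/\tau)^+$ because $f_j\le1$. Integrating gives
$$\mathbb EH-\sum_{j\le c}\mu_j\le c\big(\beta+\beta\ln(1/\beta)+\lambda\gamma-\mu\big)=c(\lambda-1)(\mu-\beta),$$
where we used $\ln(1/\beta)=\lambda\ln(\mu/\beta)$. With $\omega=\mu^{1/(\lambda-1)}$, the right side is $c(\lambda-1)\omega^{\lambda-1}(1-\omega)$. It is maximized at $\omega=1-1/\lambda$, where it equals $B$.

**Step 3: Rounding.** Apply Lemma B.2 to $H$ with $C=c$ and $Q=\lceil\sqrt c\rceil$. By Step 2 and the minimax theorem, some random $c$-set has expected loss at most $B$ at every test level. Apply Lemma B.1 to its inclusion probabilities, preserving its size and its values at the test levels. Discard the at most $Q+1$ functions that remain random. The resulting set has at most $c$ members and loss at most $B+Q+1+c/Q$ everywhere.

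**Lower bound when $k$ divides $n$.** Let $\omega=1-1/\lambda$. Take a staircase whose groups $l=1,\dots,\lambda-1$ each have $k$ targets of height $\omega^{\lambda-l}$. Its last group is one target of height $k$. Draw $\ell\in\{1,\dots,\lambda\}$ with $\Pr[\ell\ge l]=\omega^{l-1}$, and use level $\eta^{\ell+1}$.

Every slot has expected value at most $\omega^{\lambda-1}$, while
$$\mathbb E\,\mathrm{OPT}_k\ge(1-\eta)k\,\mathbb E\,\omega^{\lambda-\ell}=(1-\eta)k(\omega^\lambda+\omega^{\lambda-1}).$$
Every posting therefore has regret at least $B-2\eta k$. The instance has $n+1$ targets. Deleting one from group $1$ lowers $\mathrm{OPT}_k$ by at most $1$, so a small $\eta$ gives the bound $B-2$.

**Lower bound when $k\ge n$.** Here $B=n/4$, and we may assume $n\ge3$. Take three groups: one target of height $k-n+2$, then $n-2$ targets of height $1/2$, then one target of height $n-2$. Use levels $\eta^3$ and $\eta^4$ with equal probability.

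Apart from the first $k-n+2$ slots of the first target, all slots have expected value at most $1/2$. Hence $\mathbb EF\le k-(n-2)/2$ for every posting. On the other hand, $\mathbb E\,\mathrm{OPT}_k\ge(1-\eta)(k-(n-2)/4)$. The regret is at least $(n-2)/4-\eta k$, which exceeds $B-2$ for small $\eta$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** Let $\xi_j\in[0,1)$ be obtained by reflecting the binary digits of $j-1$ about the binary point. Make successive picks with thresholds $\theta_j=e^{\xi_j-1}$, removing none.

Fix $k$ and $u$, and let $y$ be the largest free value after $k$ picks. A slot of value at least $y$ was available to each pick. By (1), every pick with $\theta_j\le y$ therefore has value at least $\theta_j$. Lemma 4.1 bounds the loss by
$$ky-\sum_{j\le k}\varphi(\xi_j),\qquad\text{where }\varphi(\xi)=e^{\xi-1}\mathbf 1[e^{\xi-1}\le y].$$
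On $[0,1]$, the function $\varphi$ has integral $(y-1/e)^+$ and variation at most $2$.

The binary expansion of $k$ splits the first $k$ terms into at most $\log_2k+1$ blocks. A block of length $2^p$ has one point in each dyadic interval of length $2^{-p}$. Its sum thus differs from $2^p\int\varphi$ by at most $2$. The loss is at most $k/e+2(\log_2k+1)$.

**Lower bound.** Take the fine staircase with top height $1$, $L=2K$, and $K$ targets per group. Let $z_1,\dots,z_K$ be the heights in list order, and put
$$M_k(y)=\sum_{j\le k}z_j\mathbf 1[z_j\le y],\qquad H_k(y)=M_k(y)-k(y-1/e).$$
Suppose every prefix of length $k\le K$ has regret at most $k/e+C-1$. Then $C>0$, and (S) gives $H_k\ge-C$ on $[0,1]$.

For $z\in(0,1]$, we have $z+\int_z^1zy^{-2}dy=1$. Summing over $j\le k$ gives
$$k=M_k(1)+\int_0^1\frac{M_k(y)}{y^2}dy\ge k+H_k(1)+\int_{1/e}^1\frac{H_k(y)}{y^2}dy.$$
Consequently $\int_{1/e}^1(H_k+C)\,dy\le\int_{1/e}^1(H_k+C)y^{-2}dy\le eC$.

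On the unit square, with $y=(1+w)/2$, define
$$\Phi(s,w)=M_{\lfloor Ks\rfloor}(y)-Ks(y-1/e)+C+1.$$
Then $0\le\Phi\le H_{\lfloor Ks\rfloor}(y)+C+1$, so $\iint\Phi\le2eC+1$.

We now follow Halász's method. Call a dyadic rectangle *empty* if its interior contains none of the points $(j/K,2z_j-1)$. Its Haar function $\chi_X$ is supported on the rectangle $X$, and is the product over the two coordinates of $-1$ on the lower half and $+1$ on the upper half.

On an empty $X$, each summand $z_j\mathbf 1[s\ge j/K]\mathbf 1[w\ge2z_j-1]$ of $M$ depends on at most one coordinate, so it is orthogonal to $\chi_X$. Only the term $-Ksw/2$ contributes, and
$$\iint\Phi\chi_X=-K|X|^2/32.$$

Choose an integer $\nu$ with $2K\le2^\nu<4K$, and let $A=K2^{-\nu}/32>1/128$. For $0\le l\le\nu$, let $g_l$ be the sum of $\chi_X$ over the empty rectangles of shape $2^{-l}\times2^{-(\nu-l)}$. At least half of the rectangles of each shape are empty, so $\iint\Phi g_l\le-A/2$.

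Consider $l_1<\dots<l_p$ with $p\ge2$, and let $d=l_p-l_1$. The side lengths are distinct in both coordinates. Hence $g_{l_1}\cdots g_{l_p}$ is a signed sum of Haar functions of disjoint empty rectangles of area $2^{-\nu-d}$. Its integral against $\Phi$ is at most $A2^{-d}$ in absolute value.

Expand the nonnegative product $\prod_l(1+g_l/4)$, and group its terms by $l_1$ and $d$:
$$0\le\iint\Phi\prod_{l=0}^\nu\Big(1+\frac{g_l}4\Big)\le2eC+1+(\nu+1)A\Big(-\frac18+\frac1{16}\sum_{d\ge1}\frac{(5/4)^{d-1}}{2^d}\Big).$$
The last bracket equals $-1/8+1/12=-1/24$. Therefore $2eC+1\ge(\nu+1)/3072$, which gives $C-1\ge c_0\log K$ for large $K$. ∎

### C.2 Proof of Theorem 5.2

Compute demands with $\sigma_0$, and write $t=\sigma/\sigma_0\in[1,\kappa]$. Let $F_t(\mathbf v,u)=\sum_i\min(x_i(u),tv_i)$, and let $H_t(u)$ be its maximum over postings. The loss at effectiveness $\sigma$ is $(H_t-F_t)/t$.

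**Upper bound.** For $s>0$, let $\mathbf v^s$ take the $k$ pairs $(i,l)$, $l\ge1$, with the largest $R_i-\sigma_0\Delta_isl$, breaking ties in a fixed order. Fix $u$ and put
$$h(s)=\min\Big(k,\sum_i\lfloor x_i(u)/s\rfloor\Big).$$
The pairs with $sl\le x_i(u)$ come first in this ranking, so $F_t(\mathbf v^s,u)\ge s\,h(s)$ whenever $s\le t$.

In any posting, the useful coverage can be divided among the villagers in shares of at most $t$. At most $h(s)$ of these shares are $s$ or more. Thus $H_t(u)\le\int_0^th(s)\,ds$.

Draw $s$ with density $1/s$ on $[\rho,1]$ and $(1-\rho)/s$ on $[1,\kappa]$. The equation for $\rho$ makes this a probability density. For all $t$ and $u$,
$$H_t-\mathbb EF_t(\mathbf v^s,\cdot)\le\int_0^\rho h+\rho\int_1^th\le\rho tk.$$

To round, let $Q=\lceil k^{1/3}\rceil$, and consider the at most $\kappa Q$ values $t=1,1+1/Q,\dots$ in $[1,\kappa]$. For each, take the test levels of Lemma B.2 for $H_t$ with $C=tk$. Apply Lemma B.1 to the distributions of the $v_i^s$. Preserve the number of villagers and the value of $F_t$ at each test level.

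At most $\kappa Q^2+1$ targets remain random. Give each the floor of its expected number of villagers. This uses at most $k$ villagers in total. By concavity, each such target loses at most $t$ in $F_t$. The regret at a grid value of $t$ is therefore at most $\rho k+\kappa Q^2+1+k/Q$.

Increasing $t$ by at most $1/Q$ increases $H_t$ by at most $k/Q$ and does not decrease $F_t$. This proves the bound for all $t$.

**Lower bound.** Build the fine staircase for $\sigma_0$ with top height $\kappa$, $L\ge2\kappa k$, and $k$ targets per group. Suppose a posting has regret at most $gk-1$ for every $t$, so $g>0$. We show that $g\ge\rho$, and may assume $g<1$.

Let $z_j$ be the heights of the villagers' targets, and let $M(y)=\sum_jz_j\mathbf 1[z_j\le y]$. Property (S) with $t=\max(1,y)$ gives $ky-1-M(y)\le t(gk-1)$. Hence $M(y)\ge k(y-g\max(1,y))$. Since $z/\kappa+\int_z^\kappa zy^{-2}dy=1$,
$$\begin{aligned}k&\ge\frac{M(\kappa)}\kappa+\int_0^\kappa\frac{M(y)}{y^2}dy\\&\ge k\Big(1-g+\int_g^1\frac{y-g}{y^2}dy+(1-g)\ln\kappa\Big)=k\Big(\ln\frac1g+(1-g)\ln\kappa\Big).\end{aligned}$$
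The last bracket is strictly decreasing in $g$ and equals $1$ at $\rho$. Hence $g\ge\rho$. ∎

### C.3 Proof of Theorem 5.3

Let $Q=\lceil k^{1/3}\rceil$, and round each $s_j$ down to a multiple of $1/Q$. This lowers every value of $F$ by between $0$ and $k/Q$, so it suffices to treat the rounded instance. It has at most $Q$ positive types. Let $E$ be its total size, which we may assume is positive.

A *configuration* is a multiset of positive types with total size, or *load*, at most $k$. A *fractional posting* gives each target a distribution over configurations, with the expected total use of each type at most its supply. Its value at $u$ is $\sum_i\mathbb E\min(x_i(u),\text{load}_i)$.

Fractional postings are described by a linear program of polynomial size. For each target, send one unit of flow from $0$ through the nodes $0,1/Q,\dots,k$. Each node has an arc for adding each type that fits, and flow may stop at any node. Paths correspond to configurations.

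Let $H(u)$ be the maximum fractional value. It is at least the integral optimum and is nonincreasing in $u$. It is Lipschitz with constant $\sum_i1/(\sigma\Delta_i)$, equals $0$ at $\max_iR_i$, and equals $E$ at $R_1-\sigma\Delta_1k$.

Draw $\theta$ with density $1/\theta$ on $[1/e,1]$, and take an optimal vertex at the largest level where $H\ge\theta E$. Its value is at least $\theta E$ at every $u$ with $H(u)\ge\theta E$. Averaging over $\theta$ gives one fractional posting with value at least $H(u)-E/e$ at all levels.

By bisection, find in polynomial time levels $u_1,\dots,u_Q$ with
$$(h-1)E/Q\le H(u_h)<hE/Q.$$
For any $u$ with $h=\lfloor QH(u)/E\rfloor\ge1$, we have $u<u_h$ and $H(u)\le H(u_h)+2E/Q$. If $h=0$, then $H(u)<E/Q$. Checking only these levels therefore costs at most $2E/Q$.

Solve the linear program that minimizes the largest gap to $H$ at these levels. Its optimum is at most $E/e$. Decompose the flows into polynomially many paths. Apply Lemma B.1, preserving the $Q$ values and the expected use of each type.

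At most $2Q$ targets remain random. Give each the floor of its expected number of villagers of each type, and keep the configurations of the other targets. No supply is exceeded. Each rounded load is at most $Q$ below its mean, so concavity bounds the total additional loss by $2Q^2$. In the original instance, the regret is at most
$$E/e+2Q^2+2E/Q+k/Q\le\frac1e\sum_js_j+O(k^{2/3}).\qquad∎$$

## D Missing Proofs in Section 6

**Proof of Proposition 6.1.** Fix $u$, and let the most valuable free slot have value $y$ and lie on target $i$. If $y=0$, Lemma 4.1 gives zero loss. Otherwise $R_i-\sigma\Delta_i(v_i+y)\ge u$.

Target $i$ had at most $v_i$ villagers at each pick $j$. The maximum $u_j$ of (2) therefore satisfies $u_j-u\ge\sigma\Delta_i(y-1/2)$. If pick $j$ chose target $i_j$, the value of its slot before truncation to $[0,1]$ is
$$\frac12+\frac{u_j-u}{\sigma\Delta_{i_j}}\ge\frac12+\frac{\Delta_i}{\Delta_{i_j}}\Big(y-\frac12\Big).$$

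Let $f$ be the truncated value. If $y\ge1/2$, then $(y-f)^+\le(1-1/W)(y-1/2)$. If $y<1/2$, then $(y-f)^+\le\min\big(y,(W-1)(1/2-y)\big)$. Both bounds are at most $(1-1/W)/2$. Summing over the $k$ picks in Lemma 4.1 completes the proof. ∎
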